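# Online Job Migration in Multiple IaaS Clouds: A Cost-Sharing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federation of $J$ IaaS clouds can lower its cost by moving running jobs to clouds that are currently cheap. A move costs the job's data size times the egress price of the cloud it leaves, and jobs of different sizes compete for limited capacity. We determine how close an online algorithm can come to the offline optimum when prices are arbitrary and the start and end times of jobs are part of the input. For single-VM jobs under exact capacities, the optimal randomized competitive ratio against an oblivious adversary is $\Theta(\log J)$, independently of the number of jobs, their sizes, the capacities and the egress prices. The benchmark includes one transfer of each job at the highest egress price, an allowance that is necessary in the worst case. For jobs of up to $g$ VMs, a deterministic algorithm pays $1+\epsilon$ times the benchmark's hosting cost and $O(\epsilon^{-1}\log J)$ times its transfer cost, plus the cost of $2g$ spare VMs per cloud. This algorithm can be run as a procurement auction that is truthful within each time slot. No mechanism with a bounded ratio is truthful over the whole horizon for clouds that know their future prices.

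## I. Introduction

The cost of running a virtual machine (VM) differs between clouds and changes over time. A federation can exploit these differences by migrating jobs, but migration is charged by data volume. The rate is set by the source region and can differ severalfold between regions [3]. A job with little state can afford to follow every price movement, while a job with much state should stay where prices will remain low. Both compete for the same capacity.

Zhao, Wu and Li [1] modeled this situation. They sought an online algorithm whose long-run cost approaches the offline optimum, and a truthful auction that implements it without further loss. Their algorithm migrates a job when the saving in the current slot exceeds the transfer charge. Such a rule ignores a small price gap that lasts for a long time. We ask for the best guarantee that any online algorithm can give against an optimum that knows the future.

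We first design a deterministic algorithm that reserves capacity for jobs of all sizes at once. It groups jobs into levels by data size, and each level plans for its own jobs together with all larger ones. A VM that has been paid for can appear in the plans of many levels, so it is a public good among them. In each slot we divide its price among the levels by solving one concave maximization. At the maximum, their payments add up to exactly the cost of the reserved capacity. The number of levels therefore drops out of the analysis.

We then turn reservations into placements. For jobs of up to $g$ VMs, we allow $2g$ spare VMs per cloud, whose cost is additive. We obtain a factor $1+\epsilon$ on hosting cost and $O(\epsilon^{-1}\log J)$ on transfer cost (Theorem 4). For single-VM jobs, a randomized rounding removes both the spare VMs and their cost. This gives our main result, an $O(\log J)$-competitive algorithm under exact capacities (Theorem 6). In both results the benchmark runs each job in the same slots as the algorithm, and is charged one extra transfer per job at the highest egress price. The orders $\log J$ and $\epsilon^{-1}\log J$ are optimal (Theorem 9).

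Thus, up to a constant factor, any number of single-VM jobs of arbitrary sizes is no harder to manage than one job with no capacity constraint. For a fixed set of divisible jobs, we also show on every metric that unequal sizes cost only a constant factor (Theorem 10).

For selfish clouds, the deterministic algorithm is truthfully implementable in the one-slot sense used in [1] (Theorem 7). Truthfulness over the horizon, for a cloud that knows its future prices, is incompatible with any bounded ratio (Theorem 8).

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV computes the reservations and Sec. V places the jobs. Sec. VI treats incentives, Sec. VII gives lower bounds and the extension to general metrics, and Sec. VIII concludes. Longer proofs are in the appendices.

## II. Related Work

Zhao et al. [1] and Li et al. [2] combine Lyapunov optimization with double auctions for cloud federations. We take from [1] the linear hosting costs, the capacities, and migration costs that are a product of a job size and a source price.

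Logarithmic ratios are known when all jobs have the same size. One job on clouds with equal egress prices is a uniform metrical task system, whose ratio is $\Theta(\log J)$ [4]. Identical jobs on unit-capacity clouds include weighted paging [5]. Kesselheim et al. [17] recently treated weighted paging and task systems on stars by minimax arguments. The closest result is due to Bansal and Coester [6]. They give an $O(\log J)$-competitive algorithm for allocating one divisible resource with convex costs on a weighted star, with no dependence on granularity.

For unequal sizes, general methods give polynomial bounds. Treating each placement of $n$ permanent jobs as a state gives $O(n^2\log^2J)$ [7]. Convex function chasing gives $O(KJ)$ for $K$ types of divisible jobs [8]. Regularization gives logarithmic ratios for fractional covering [9], and for mixed covering and packing if the packing constraints may be violated by a constant factor [10]. We know of no earlier bound that is logarithmic in $J$ alone for unequal jobs under exact capacities.

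Several ingredients come from elsewhere. Nested occupancy sets appear in multilevel caching [11], and our price shares are Lindahl prices [12]. The rule for a single level combines a perturbed leader [13] with Sellke's averaging of work-function minimizers [8]. Its logarithmic order is already known from [6]; we need this form because its output is the gradient of a concave function. The rounding uses weight classes as in [5], exponential clocks as in [9], and a slack of less than one unit as in [14]. The contributions are the sharing of prices across levels and a single rounding that serves arbitrarily many levels.

## III. Model and Notation

### A. System Model

There are $J\ge2$ clouds and time slots $t=1,\dots,T$. Cloud $i$ has an integer capacity of $N_i$ VMs and an egress price $\lambda_i>0$. Hosting one VM there in slot $t$ costs $\beta_i(t)\ge0$.

Job $l$ needs $g_l\le g$ VMs in one cloud during an interval of slots. Each of its VMs holds $\phi_l>0$ units of data, so migrating the job out of cloud $i$ costs $\lambda_ig_l\phi_l$. Its first placement and its completion are free.

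The bound $g$ and the finite set of possible sizes are known in advance. At the start of slot $t$, the algorithm learns $\beta(t)$ and which jobs have started or finished. It then places all active jobs. It knows neither $T$ nor the job durations. The active jobs never need more than $\sum_iN_i$ VMs. For randomized algorithms, the input is fixed independently of the random choices.

### B. Cost Minimization Problem

Let $H$ and $M$ be the algorithm's total hosting and migration costs. A *schedule* is any offline placement of the same jobs, in the same slots, within the capacities. We even allow it to spread the VMs of a job over several clouds and to move them separately. Let $H^*$ and $M^*$ be its costs, and let $\mathrm{OPT}$ be the least value of $H^*+M^*$. Put
$$B=\max_i\lambda_i\cdot\sum_lg_l\phi_l,\qquad S=\sum_{t,i}\beta_i(t).$$
For a fixed set of jobs, $B$ is the usual additive constant of competitive analysis.

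Write $\|y\|=\sum_i\lambda_i|y_i|$. Inequalities, maxima and ceilings of vectors are coordinatewise. For a sequence $y(1),\dots,y(T)$, set $y(0)=y(T+1)=0$ and
$$\mathrm{Out}(y)=\sum_{t=1}^{T+1}\sum_i\lambda_i\big(y_i(t-1)-y_i(t)\big)^+=\frac12\sum_{t=1}^{T+1}\|y(t)-y(t-1)\|.$$

| Symbol | Meaning |
|---|---|
| $B$ | cost of transferring every job once at the highest egress price |
| $S$ | cost of running one VM in every cloud in every slot |
| $\psi_c$ | rounded data size of level $c$ |
| $D_c(t)$ | number of active VMs of levels $1,\dots,c$ |
| $\sigma_c(t)$ | level $c$'s share of the price vector |
| $z_c(t)$ | capacity reserved for levels $1,\dots,c$ |
| $V>0$ | tradeoff parameter |
| $\eta$ | $\ln(J+1)$ |

## IV. The Cost-Sharing Framework

### A. Dealing with Jobs of Different Sizes

Round every possible size up to a power of 4. Let $\psi_1>\dots>\psi_L$ be the resulting values. A job has *level* $c$ if its size is rounded to $\psi_c$. Then
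$$\sum_{c'>c}\psi_{c'}\le\psi_c/3. \tag{1}$$

Fix a schedule, and let $y^*_{c,i}(t)$ be the number of VMs of levels $1,\dots,c$ that it places in cloud $i$. This number decreases only when such a VM migrates or finishes. By (1), a VM of job $l$ is counted in levels of total weight at most $\frac{16}3\phi_l$. Hence
$$\sum_c\psi_c\,\mathrm{Out}(y_c^*)\le6(M^*+B). \tag{2}$$

For arbitrary sequences $y_1,\dots,y_L$, a decrease of a maximum is at most the sum of the decreases of its terms. So (1) also gives
$$\sum_c\psi_c\,\mathrm{Out}\Big(\max_{c'\le c}y_{c'}\Big)\le\frac43\sum_c\psi_c\,\mathrm{Out}(y_c). \tag{3}$$

### B. The One-Shot Problem of a Level

Level $c$ plans for $D_c(t)$ identical VMs of size $\psi_c$ and faces its own price vectors $\sigma_c(t)$. In slot $t$ it solves the offline problem for the history so far. It assumes that each VM left in cloud $i$ will pay a fraction $\xi_i$ of the egress charge. For $\xi\in[0,1]^J$ and a candidate value $\sigma_c(t)=\sigma$, define
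$$W_{c,t}(\sigma;\xi)=\min_x\Big\{\sum_{\tau=1}^t\Big[\sigma_c(\tau)\cdot x(\tau)+V\psi_c\sum_i\lambda_i\big(x_i(\tau-1)-x_i(\tau)\big)^+\Big]+V\psi_c\sum_i\xi_i\lambda_ix_i(t)\Big\}.$$
Here $x(0)=0$, and $x(\tau)$ ranges over the integer vectors with $0\le x(\tau)\le N$ and $\sum_ix_i(\tau)\ge D_c(\tau)$.

Let the $\xi_i$ be independent with density $f(s)=\eta e^{\eta s}/J$ on $[0,1]$. Distinct final states $x(t)$ give affine functions of $\xi$ with distinct gradients. For every $\sigma$, the optimal final state $Y_{c,t}(\sigma;\xi)$ is therefore almost surely unique.

The function $W_{c,t}$ is concave and Lipschitz in $\sigma$. Wherever the final state is unique, its gradient in $\sigma$ is $Y_{c,t}$. By dominated convergence,
$$G_{c,t}(\sigma)=\mathbb E\,W_{c,t}(\sigma;\xi)$$
is concave and differentiable, with gradient $\mathbb E\,Y_{c,t}(\sigma;\xi)$. The *plan* of level $c$ is the deterministic vector $y_c(t)=\nabla G_{c,t}(\sigma_c(t))$.

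**Claim 1.** *For any fixed sequence $\sigma_c(t)\ge0$, let $\Omega_c=\sum_t\sigma_c(t)\cdot y_c^*(t)+V\psi_c\,\mathrm{Out}(y_c^*)$. Then*
$$\sum_t\sigma_c(t)\cdot y_c(t)\le\Omega_c,\qquad V\psi_c\,\mathrm{Out}(y_c)\le2\eta\,\Omega_c.$$

Raising the price of one cloud removes VMs from that cloud only. The resulting egress cost is a single partial derivative in $\xi$, which can be integrated by parts. Appendix A gives the proof.

### C. Sharing the Prices

If every level faced the full prices, summing Claim 1 could count $H^*$ up to $L$ times. Equal shares would avoid this, but might cover only a fraction $1/L$ of the true hosting cost. Algorithm 1 avoids both losses.

**Algorithm 1: Reservations in slot $t$**

1. Choose $\sigma_1(t),\dots,\sigma_L(t)\ge0$ with $\sum_c\sigma_c(t)=\beta(t)$ to maximize $\sum_cG_{c,t}(\sigma_c(t))$. Break ties by a fixed rule.
2. Set $y_c(t)=\nabla G_{c,t}(\sigma_c(t))$ for each $c$.
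3. Output $z_c(t)=\max_{c'\le c}y_{c'}(t)$ for each $c$.

**Theorem 2. [Reservations]** *Algorithm 1 maintains $0\le z_1\le\dots\le z_L\le N$ and $\sum_iz_{c,i}(t)\ge D_c(t)$. For every schedule, with $\Omega=H^*+6V(M^*+B)$,*
$$\sum_t\beta(t)\cdot z_L(t)\le\Omega,\qquad\sum_c\psi_c\,\mathrm{Out}(z_c)\le\frac{8\eta\,\Omega}{3V}.$$

*Proof:* Each plan is an average of feasible final states, which gives the constraints.

Suppose that $\sigma_{c,i}(t)>0$ and $y_{c,i}(t)<y_{c',i}(t)$. Shifting a little of cloud $i$'s price from level $c$ to level $c'$ would increase the objective in Step 1. So only levels with $y_{c,i}(t)=z_{L,i}(t)$ pay for cloud $i$, and
$$\sum_c\sigma_c(t)\cdot y_c(t)=\beta(t)\cdot z_L(t). \tag{4}$$

Since $y_c^*\le y_L^*$, we also have $\sum_c\sigma_c(t)\cdot y_c^*(t)\le\beta(t)\cdot y_L^*(t)$. With (2), this gives $\sum_c\Omega_c\le\Omega$.

The shares do not depend on $\xi$, so Claim 1 applies to every level. Sum its first inequality over $c$ and use (4). Sum its second inequality over $c$ and use (3). ∎

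## V. Job Placement for Global Cost Minimization

### A. From Reservations to Placements

Suppose we are given reservations $0\le r_1(t)\le\dots\le r_L(t)$ with $\sum_ir_{c,i}(t)\ge D_c(t)$. Use the margin $\mu=g$. If $g=1$ and the reservations are integers, $\mu=0$ is also allowed. Let $n_{c,i}$ be the number of VMs of levels $1,\dots,c$ currently placed in cloud $i$.

**Algorithm 2: Placement in slot $t$**

Remove the finished jobs. Then, for $c=1,\dots,L$ in order:

1. While some cloud $i$ has $n_{c,i}>r_{c,i}(t)+2\mu$, evict a level-$c$ job from it.
2. Place the evicted and new level-$c$ jobs one at a time, each in a cloud $j$ with $n_{c,j}<r_{c,j}(t)$.

**Claim 3.** *Algorithm 2 is well defined. It places at most $r_{L,i}(t)+2\mu$ VMs in cloud $i$, and*
$$M\le\frac32\sum_c\psi_c\,\mathrm{Out}(r_c)+2B.$$

*Proof:* When level $c$ is reached, the earlier levels occupy at most $r_{c,i}+2\mu$ VMs of cloud $i$. Step 1 therefore finds a level-$c$ job. While a level-$c$ job is unplaced, $\sum_jn_{c,j}<D_c(t)$, so Step 2 finds a cloud. After the placement, $n_{c,j}\le r_{c,j}+\mu$. The load bound follows by induction on $c$.

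Let $e_c$ and $p_c$ be the sums of $\lambda_ig_l$ over the evictions and placements, respectively, of level-$c$ jobs. Consider
$$\Phi_c=\sum_i\lambda_i(n_{c,i}-r_{c,i}-\mu)^+,$$
which starts at zero. Evicting a level-$c$ job $l$ from cloud $i$ lowers it by $\lambda_ig_l$. It rises only when $r_c$ falls or a job of an earlier level is placed. Hence
$$e_c\le\mathrm{Out}(r_c)+\sum_{c'<c}p_{c'}.$$

Every placement of a job except its last is followed by an eviction from the same cloud. Thus $\sum_c\psi_cp_c\le\sum_c\psi_ce_c+4B$. By (1),
$$\sum_c\psi_ce_c\le\sum_c\psi_c\,\mathrm{Out}(r_c)+\frac13\Big(\sum_c\psi_ce_c+4B\Big).$$
Rearrange and use $M\le\sum_c\psi_ce_c$. ∎

**Theorem 4. [Jobs with Several VMs]** *For $0<\epsilon\le1$, there is a deterministic online algorithm that uses at most $N_i+2g$ VMs in cloud $i$ and satisfies, for every schedule,*
$$H+M\le(1+\epsilon)H^*+\frac{50\ln(J+1)}{\epsilon}(M^*+B)+2gS.$$

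*Proof:* Run Algorithms 1 and 2 with $r_c=z_c$, $\mu=g$ and $V=4\eta/\epsilon$. Theorem 2 and Claim 3 give $H\le\Omega+2gS$ and $M\le\epsilon\Omega+2B$. Substitute the value of $\Omega$. ∎

The term $2gS$ is the counterpart of the gap proportional to $Jg^{max}$ in Theorem 1 of [1]. It does not grow with the workload.

### B. Exact Capacities

A single very expensive cloud can make $S$ much larger than $\mathrm{OPT}$, so a true competitive ratio requires removing this term. Rounding the levels independently does not work. If every level reserves $1/L$ of a VM in some cloud, that cloud is opened with constant probability. The next claim gives one rounding for all levels, with a loss independent of their number.

**Claim 5.** *There is a random map $R$ from $\prod_i[0,N_i]$ to integer vectors with the following properties.*

*(a) Always, $0\le R(y)\le\lceil y\rceil$ and $\sum_iR_i(y)\ge\lfloor\sum_iy_i\rfloor$.*

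*(b) For all $y,y'$, we have $\mathbb E\|R(y)-R(y')\|\le260\|y-y'\|$.*

*(c) For every chain $y_1\le\dots\le y_L$ and every cloud $i$,*
$$\Pr[R_i(y_c)>0\text{ for some }c]\le(32\ln J+8)\,y_{L,i}.$$

The map first closes most clouds with tiny reservations and enlarges the tiny reservations that survive. It repairs any large deficit in decreasing order of egress price, and then rounds to integers. Appendix B gives the proof.

**Theorem 6. [Competitive Ratio]** *For single-VM jobs, there is a randomized online algorithm that never exceeds a capacity and satisfies*
$$\mathbb E[H+M]\le O(\log J)\cdot(\mathrm{OPT}+B).$$
*The hidden constant is absolute.*

*Proof:* Draw $R$ once. Run Algorithm 1 with $V=1$, and Algorithm 2 with $\mu=0$ and
$$r_c(t)=\max_{c'\le c}R(z_{c'}(t)).$$
By (a), these reservations cover the demands, and $r_L\le\lceil z_L\rceil\le N$.

The vectors $z_c(t)$ do not depend on $R$. By (c),
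$$\mathbb E\,r_{L,i}\le z_{L,i}+\Pr[r_{L,i}>0]\le(32\ln J+9)\,z_{L,i}.$$
So $\mathbb EH\le(32\ln J+9)\,\Omega$.

Since $R(0)=0$, property (b) gives $\mathbb E\,\mathrm{Out}(R(z_c))\le260\,\mathrm{Out}(z_c)$. Claim 3, inequality (3) and Theorem 2 then give $\mathbb EM\le1400\,\eta\,\Omega+2B$. For an optimal schedule, $\Omega\le6(\mathrm{OPT}+B)$. ∎

## VI. An Auction Mechanism for Selfish Clouds

### A. The Auction

Now let $\beta_i(t)\in[0,\beta^{max}]$ be private to cloud $i$. Jobs, capacities and egress prices are public. In slot $t$, a broker collects bids $b_i\in[0,\beta^{max}]$ and runs the algorithm of Theorem 4 with bids in place of prices. The broker covers the migration charges. Cloud $i$ powers
$$A_i(b)=\lfloor z_{L,i}(t)\rfloor+2g$$
VMs, at cost $\beta_i(t)A_i(b)$. It receives the payment of Archer and Tardos [15],
$$P_i(b)=b_iA_i(b)+\int_{b_i}^{\beta^{max}}A_i(s,b_{-i})\,ds.$$

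### B. Properties of the Auction

**Theorem 7. [Truthfulness in Each Slot]** *After every history, and for all bids of the other clouds, bidding $\beta_i(t)$ maximizes cloud $i$'s profit in slot $t$ and makes that profit nonnegative. Under truthful bidding, Theorem 4 holds with $H$ counting all powered VMs.*

*Proof:* Let $G^*(b)$ be the maximum in Step 1 of Algorithm 1 at bids $b$. Let $\sigma_c$, $y_c$ and $z(b)=z_L$ be the corresponding outputs. Let $\sigma'_c$ be the shares at other bids $b'$. Concavity, (4) and $y_c\le z(b)$ give
$$G^*(b')\le G^*(b)+\sum_c(\sigma_c'-\sigma_c)\cdot y_c\le G^*(b)+(b'-b)\cdot z(b).$$
Adding the same inequality with $b$ and $b'$ exchanged gives $(b'-b)\cdot(z(b')-z(b))\le0$. Thus $A_i$ is nonincreasing in $b_i$.

Truthful profit is $\int_{\beta_i}^{\beta^{max}}A_i(s,b_{-i})\,ds\ge0$. Bidding $b_i$ lowers it by $\int_{\beta_i}^{b_i}[A_i(s,b_{-i})-A_i(b)]\,ds\ge0$.

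Finally, $A_i$ is at least the load and at most $z_{L,i}+2g$, which is the bound used in Theorem 4. ∎

A bid also affects later slots. The next theorem shows that no choice of payments can neutralize this effect. It uses the word *online* to mean that the placements and powered VMs of a slot do not depend on later bids.

**Theorem 8. [No Truthfulness over the Horizon]** *Fix $\rho<\infty$. Even for two clouds and identical single-VM jobs, no randomized online mechanism has both of the following properties.*

*(i) Under truthful bids, the expected cost of powered VMs and migrations is always at most $\rho(\mathrm{OPT}+B+S)$.*

*(ii) A cloud that knows its whole price sequence in $[0,1]^T$ maximizes its expected total profit by bidding that sequence.*

Property (ii) forces the mechanism to treat a brief price spike essentially as it treats a lasting increase. Appendix C gives the proof.

## VII. Lower Bounds and General Distances

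### A. Optimality of the Guarantees

The following arguments adapt the classical lower bounds for task systems [4] and for prediction with experts [16].

**Theorem 9. [Lower Bounds]** *Suppose an online algorithm for single-VM jobs, with any amount of spare capacity, guarantees*
$$\mathbb E[H+M]\le aH^*+b_1M^*+b_2B+b_3S$$
*for all inputs with $J$ clouds and all schedules, with fixed nonnegative coefficients. Then $\min(b_1,b_2)\ge\sum_{k=2}^J1/k$. If $a=1+\epsilon$ with $0<\epsilon\le1$, then $b_2$ is at least an absolute positive constant times $\epsilon^{-1}\ln J$.*

*Proof:* Take $n$ jobs that are always active, with $N_i=n$ and $\lambda_i=\phi_l=1$. Then $B=n$. Letting $n\to\infty$ removes the term $b_3S$.

Use $m$ independent rounds of $J$ slots. A round begins with all prices zero. In each later slot, one uniformly random zero-price cloud gets price 1 for the rest of the round. If $k$ clouds had price zero in the previous slot, each job pays at least $1/k$ in expectation, for hosting or for migration.

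Offline, all jobs spend each round in the cloud whose price stays zero. Thus $H^*=0$ and $M^*\le n(m-1)$, so
$$m\sum_{k=2}^J\frac1k\le b_1(m-1)+b_2.$$
Taking $m=1$ and $m\to\infty$ proves the first assertion.

For the second, let all prices be independent and uniform on $\{0,1\}$. Each job pays at least $(T-1)/2$ in expectation. We use a standard estimate (see [16]): for an absolute $c_0>0$ and all $T\ge11\ln J$, the minimum of $J$ independent $\mathrm{Bin}(T,\frac12)$ variables has mean at most $T/2-c_0\sqrt{T\ln J}$. Comparing with the best fixed cloud gives
$$b_2\ge c_0\sqrt{T\ln J}-\epsilon T/2-1/2.$$
For $\epsilon\le c_0/4$, take $T=\lceil c_0^2\epsilon^{-2}\ln J\rceil$ to get $b_2\ge c_0^2\ln J/(2\epsilon)-1$. Together with the first assertion, this covers all $\epsilon\le1$. ∎

The rounds above are independent and identically distributed. Statistical regularity of prices therefore does not let an online algorithm approach an optimum that knows the future.

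### B. General Migration Distances

Suppose that moving a VM of job $l$ from $i$ to $j$ costs $\phi_l\,d(i,j)$ for a metric $d$. In the *divisible* problem, a fixed set of jobs is always active, and VMs may be split among clouds in arbitrary fractions. Competitive ratios here allow an additive constant independent of the price sequence.

**Theorem 10. [Any Metric]** *Fix the metric and capacities. Suppose that, for every total demand, the divisible problem with equal sizes has a deterministic $\rho$-competitive algorithm. Then the divisible problem with arbitrary sizes has a deterministic $14\rho$-competitive algorithm.*

The proof, in Appendix D, shares prices by a greedy rule that treats the given algorithm as a black box.

## VIII. Conclusions

Sharing each cloud's price among size levels removes the dependence on job sizes from online migration. Under egress pricing, with an allowance of one transfer per job, the optimal randomized ratio for single-VM jobs is $\Theta(\log J)$. With $2g$ spare VMs per cloud, multi-VM jobs admit an order-optimal tradeoff between hosting and transfer costs, and an auction that is truthful in each slot.

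Several questions are not settled here. Algorithm 1 uses exact expectations of minimum-cost flow values, and we make no claim about its running time. We do not optimize start times or elicit private information from buyers. For indivisible jobs on a general metric, we do not know whether unequal sizes cost more than a constant factor.

## Appendix A: Proof of Claim 1

Fix a level $c$, drop its index from $W$, $Y$, $\sigma$ and $D$, and put $a=V\psi_c$. For the analysis, append a slot $T+1$ with demand zero and prices $\sigma_i>a\lambda_i$. Its optimal final state is $0$. The sequence $y_c^*$ is feasible, so
$$W_{T+1}(\xi)\le\Omega_c\qquad\text{for every }\xi\in[0,1]^J. \tag{5}$$

**Stages.** Introduce slot $t$ in stages. First append the slot with no demand constraint and zero prices. Then impose its demand constraint. Finally add the prices $\sigma_r(t)$, one cloud $r$ at a time.

The first stage leaves the optimal value unchanged as a function of $\xi$. Indeed, $(x-x')^++\xi_ix'\ge\xi_ix$, with equality at $x'=x$. Every other stage can only increase the value. Since $W_0=0$, inequality (5) shows that, for every $\xi$, the increments over all stages are nonnegative and sum to at most $\Omega_c$.

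At every stage the optimal final state $Y$ is almost surely unique, and $\partial W/\partial\xi_i=a\lambda_iY_i$. In particular, the first stage almost surely leaves $Y$ unchanged.

**Hosting cost.** A trajectory that is optimal at the last stage of slot $t$ is feasible at the first stage, where it costs $W_t-\sigma(t)\cdot Y_t$. Hence $\sigma(t)\cdot Y_t\le W_t-W_{t-1}$. Summing and taking expectations proves the first inequality.

**Which coordinates can fall.** We show that, almost surely, the demand stage lowers no coordinate of $Y$, and the price stage of cloud $r$ lowers no coordinate other than $r$.

Write the problem as an integer minimum-cost circulation. There are hubs $h_1,\dots,h_{t+1}$ and nodes $(i,\tau)$ for $\tau\le t$. Identify every $(i,t+1)$ with $h_{t+1}$. For $\tau\le t$, the arcs are:

- $h_\tau\to(i,\tau)$ of cost $0$, and $(i,\tau)\to h_\tau$ of cost $a\lambda_i$;
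- a *holding arc* $(i,\tau)\to(i,\tau+1)$ of capacity $N_i$ and cost $\sigma_i(\tau)$, plus $a\xi_i\lambda_i$ if $\tau=t$;
- a *return arc* $h_{\tau+1}\to h_\tau$ of cost $0$ and lower bound $D(\tau)$.

The holding arcs carry $x_i(\tau)$, and conservation forces the return arc to carry $\sum_ix_i(\tau)$.

Let $F$ and $F'$ be optimal before and after the stage, with unique final states $Y$ and $Y'$. Suppose $Y_j'<Y_j$ for a cloud $j$ whose price was not raised. Decompose $F'-F$ into simple unit cycles whose signs agree with $F'-F$ on every arc. One such cycle $C$ decreases the last holding arc of $j$.

Being simple, $C$ uses exactly one other arc at $h_{t+1}$. It either increases another holding arc or decreases the return arc. Consequently, $C$ does not increase the last return arc, and it does not decrease an arc whose price was raised.

Both $F+C$ and $F'-C$ lie between $F$ and $F'$ on every arc. So $F+C$ is feasible before the stage. It has a different final state from $F$, so $C$ has positive cost before the stage, and therefore also after it. But $F'-C$ is feasible after the stage, because its last return flow is at least that of $F'$. This contradicts the optimality of $F'$.

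At the price stage of $r$, adding the two optimality inequalities gives $\sigma_r(t)(Y_r'-Y_r)\le0$. If $\sigma_r(t)=0$, nothing changes. In either case $Y_r'\le Y_r$.

**Migration cost.** By convexity and the preceding step, $a\,\mathrm{Out}(y_c)$ is at most the sum over price stages of $\mathbb E[a\lambda_r(Y_r-Y_r')]$.

Let $\Delta(\xi)\ge0$ be the increment of the optimal value at such a stage. It is Lipschitz, and $a\lambda_r(Y_r-Y_r')=-\partial\Delta/\partial\xi_r$ almost everywhere. We have $f'=\eta f$ and $f(0)=\eta/J$. Integrate by parts in $\xi_r$ and drop the nonpositive boundary term at $\xi_r=1$:
$$\mathbb E[a\lambda_r(Y_r-Y_r')]\le\eta\,\mathbb E\,\Delta(\xi)+\frac\eta J\,\mathbb E\,\Delta(0,\xi_{-r}).$$
The first terms sum to at most $\eta\Omega_c$. For each $r$, the second terms sum to at most $\eta\Omega_c/J$. The total is at most $2\eta\Omega_c$. ∎

## Appendix B: Proof of Claim 5

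We construct $R$ as a composition $y\mapsto v\mapsto R$. All random variables below are independent and are drawn once.

### Step 1: Closing clouds with small reservations

Order the clouds so that $\lambda_1\ge\dots\ge\lambda_J$. Put $\delta=1/(32\ln J)$, and draw $\omega,\tau_1,\dots,\tau_J$ uniformly from $[0,1)$. Define
$$q_i=\frac{\lfloor8Jy_i-\omega\rfloor^+}{8J},\qquad u_i=\begin{cases}\max(q_i,2\delta)&\text{if }q_i>\delta\tau_i,\\0&\text{otherwise.}\end{cases}$$
Set $m_0=0$ and
$$m_j=\max_{k\le j}\Big(\sum_{i\le k}(q_i-u_i)-\frac14\Big)^+,\qquad v_j=u_j+m_j-m_{j-1}.$$

**Range and total.** We have $y_i-1/(4J)\le q_i\le y_i$ and $0\le m_j-m_{j-1}\le(q_j-u_j)^+$. Thus $v_j\le\max(u_j,q_j)$, and $v_j=0$ whenever $q_j=0$. Since $2\delta\le1$,
$$0\le v\le\lceil y\rceil,\qquad\sum_iv_i=\sum_iu_i+m_J\ge\sum_iq_i-\frac14\ge\sum_iy_i-\frac12. \tag{6}$$

**Stability.** Let primes denote the values at $y'$. The variable $q_i$ is monotone in $y_i$, and $\mathbb E|q_i-q_i'|\le|y_i-y_i'|$.

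The variable $u_i$ is monotone in $q_i$. Its mean over $\tau_i$ is $2q_i$ for $q_i\le\delta$ and $\max(q_i,2\delta)$ otherwise. This mean is 2-Lipschitz, so $\mathbb E|u_i-u_i'|\le2|y_i-y_i'|$.

Now raise a single coordinate $q_i-u_i$ by $\gamma$. Nothing changes in $m_j$ for $j<i$. For $j\ge i$, $m_j$ is the maximum of $m_{i-1}$ and a quantity that is nondecreasing in $j$ and is shifted by $\gamma$. The change in $m_j$ is therefore nondecreasing in $j$ and lies in $[0,\gamma]$. So the increments $m_j-m_{j-1}$ change by at most $\gamma$ in total, and only at clouds with $\lambda_j\le\lambda_i$. It follows that
$$\mathbb E\|v-v'\|\le\mathbb E\big[2\|u-u'\|+\|q-q'\|\big]\le5\|y-y'\|. \tag{7}$$

**Chains.** Fix $y_1\le\dots\le y_L$ and condition on $\omega$. For one vector of the chain, put
$$X_i=\begin{cases}q_i-2\delta\,\mathbf 1[q_i>\delta\tau_i]&\text{if }q_i<\delta,\\0&\text{otherwise.}\end{cases}$$
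The $X_i$ are independent, and $q_i-u_i\le X_i$. For $q_i<\delta$,
$$\mathbb E\,e^{X_i/(2\delta)}=e^{q_i/(2\delta)}\Big(1-\frac{q_i}\delta(1-e^{-1})\Big)\le1.$$
The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big[\max_k\sum_{i\le k}X_i>\frac14\Big]\le e^{-1/(8\delta)}=J^{-4}.$$

This event depends on $q$ only through the vector $(\min(q_i,\delta))_i$. Along the chain, each coordinate of this vector is nondecreasing and changes at most $8J\delta+1\le J$ times. There are thus at most $J^2+1$ distinct events, however large $L$ is. The probability that $m_J>0$ for some vector of the chain is at most $(J^2+1)J^{-4}\le1/J$.

Suppose $v_i(y_c)>0$ for some $c$. Either $\tau_i<y_{L,i}/\delta$, or else $m_J>0$ and $q_i>0$ for that vector. The latter case requires $y_{L,i}\ge1/(8J)$, and then $1/J\le8y_{L,i}$. Hence
$$\Pr[v_i(y_c)>0\text{ for some }c]\le(32\ln J+8)\,y_{L,i}. \tag{8}$$

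### Step 2: Rounding to integers

For $h\in\mathbb Z$, let *group* $h$ consist of the clouds with $2^{h-1}<\lambda_i\le2^h$. Let $P_h$ be the sum of $v_i$ over all groups $h'\ge h$. Draw $\zeta$ uniformly from $[\frac12,1)$, and give group $h$ the quota
$$k_h=\lfloor P_h+\zeta\rfloor-\lfloor P_{h+1}+\zeta\rfloor.$$
With $s_h=P_h-P_{h+1}$, we have $k_h\in\{\lfloor s_h\rfloor,\lceil s_h\rceil\}$ and
$$\Pr[k_h>s_h]\le2(s_h-\lfloor s_h\rfloor). \tag{9}$$

Divide cloud $i$ into $N_i$ *cells*, the $j$-th having mass $\min(1,(v_i-j+1)^+)$. Draw $\kappa$ uniformly from $[\frac14,\frac12]$. Give each cell its own exponential variable $Z$ of mean 1. A cell of mass $w\ge\kappa$ is *heavy* and has key $0$. Any other cell is *light* and has key $Z/w$, which is infinite if $w=0$.

In group $h$, select the $k_h$ cells with the smallest keys, breaking ties in a fixed order. Let $R_i$ be the number of selected cells of cloud $i$.

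At least $\lceil s_h\rceil$ cells of group $h$ have positive mass, so only such cells are selected. Thus $R\le\lceil v\rceil$. Also $\sum_iR_i=\lfloor\sum_iv_i+\zeta\rfloor$. Together with (6) and (8), this proves (a) and (c).

For (b), by (7) it suffices to prove $\mathbb E\|R-R'\|\le52\|v-v'\|$ for fixed $v$ and $v'$. By the triangle inequality, we may assume that one cell, of a cloud $i$ in group $h$, grows from mass $w$ to $w+\gamma$. We first update its key with the quotas fixed, and then update the quotas.

**Updating the key.** The selection changes by at most one swap within the group, which has norm at most $4\lambda_i$. The cell turns from light to heavy with probability at most $4\gamma$. If it was already heavy, nothing changes.

Condition on $\zeta$ and on a value of $\kappa$ for which the cell stays light. Let $k$ be $k_h$ minus the number of heavy cells in the group. If $k\le0$, there is no swap. Otherwise, let $\theta$ be the $k$-th smallest key among the other light cells, or $\infty$ if there are fewer than $k$ of them. If $\theta=\infty$, our cell is already selected.

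For finite $\theta$, a swap requires $\theta w\le Z\le\theta(w+\gamma)$. Given $\theta$, this has probability at most
$$\gamma\theta e^{-\theta w}\le\gamma\min(\theta,1/w).$$

Put $\nu=\min(1,s_h-k_h+1)>0$. The light cells have total mass at least $k-1+\nu$.

- If $w\ge\nu/2$, the swap probability is at most $2\gamma/\nu$.
- If $w<\nu/2$, removing our cell and up to $k-1$ other light cells leaves light mass at least $(k-1+\nu)/2\ge k\nu/2$. The keys are independent exponential clocks whose rates are the masses, and $\theta$ is the time of the $k$-th ring. Hence $\mathbb E\theta\le2/\nu$, and the swap probability is again at most $2\gamma/\nu$.

By (9), $\mathbb E[1/\nu]\le3$. The total swap probability is at most $10\gamma$, which contributes at most $40\gamma\lambda_i$.

**Updating the quotas.** For each $h'\le h$, the integer $\lfloor P_{h'}+\zeta\rfloor$ changes by at most $2\gamma$ in expectation. It enters the quotas of groups $h'$ and $h'-1$. A unit change in a quota changes one selected cell. The contribution is at most
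$$2\gamma\sum_{h'\le h}\big(2^{h'}+2^{h'-1}\big)=6\gamma\,2^h\le12\gamma\lambda_i.$$

The two contributions total $52\gamma\lambda_i$, which proves (b). ∎

## Appendix C: Proof of Theorem 8

Assume $\rho\ge1$, and put $\alpha=1/(4\rho)$ and $\delta=\alpha/(8\rho)$. Take $n$ jobs that are always active, with $N_1=N_2=n$ and $\lambda_i=\phi_l=1$. Cloud 2 always has price $\delta$ and bids it. Then $B=n$ and $S\le2T$.

For a bid sequence $b$ of cloud 1, let $q_t(b_1,\dots,b_t)$ be the expected number of VMs it powers in slot $t$. These numbers are bounded by its capacity, including any spare VMs. Let $P(b)$ be its expected total payment, net of any egress charges it bears. By (ii),
$$U(b)=\min_{b'}\big[b\cdot q(b')-P(b')\big]$$
is attained at $b'=b$. So $U$ is concave and Lipschitz, and $q(b)$ is a supergradient at $b$.

Set the coordinates of $b$ to zero in the order $1,2,\dots,T$. Since $q_t$ does not depend on later bids,
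$$U(b)-U(0)=\sum_tu_t(b_t),\qquad u_t(s)=\int_0^sq_t(0,\dots,0,s')\,ds'.$$
Each $u_t$ is therefore concave, and $q_t(b)$ is a supergradient of $u_t$ at $b_t$ after every history. Put $\bar q_t=q_t(\alpha/2,\dots,\alpha/2)$. Supergradients of a concave function are nonincreasing, so
$$q_t(b_1,\dots,b_{t-1},\alpha)\le\bar q_t\qquad\text{for every history.} \tag{10}$$

First let cloud 1 have the constant price $\alpha/2$. Staying in cloud 2 costs $n\delta T$, so (i) gives
$$\frac\alpha2\sum_t\bar q_t\le\rho(n\delta T+n+2T). \tag{11}$$

Next let the price of cloud 1 be $\alpha$ with probability $\delta$ and zero otherwise, independently in each slot. Staying in cloud 1 shows that $\mathbb E\,\mathrm{OPT}\le n\delta\alpha T$.

Let $x_t$ be the expected number of jobs in cloud 1 in slot $t$. Hosting in cloud 2 costs at least $\delta(n-x_{t-1})$ in slot $t-1$. By (10), the expected migration cost in slot $t$ is at least $\delta(x_{t-1}-\bar q_t)$. Summing over $t\ge2$ and applying (i) gives
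$$\delta\Big(n(T-1)-\sum_t\bar q_t\Big)\le\rho(n\delta\alpha T+n+2T).$$
Substitute (11), divide by $n\delta T$, and let $n,T\to\infty$. The result is $1-2\rho\delta/\alpha\le\rho\alpha$, that is, $\frac34\le\frac14$, a contradiction. ∎

## Appendix D: Proof of Theorem 10

Let $\|\cdot\|_d$ be the transportation norm on vectors with zero sum. Let $\mathrm{Var}$ be the total variation of a sequence in this norm. Below, $O(1)$ denotes a quantity independent of the price sequence. Form levels as in Sec. IV. Run one copy of the given algorithm per level, with demand $D_c$, size $\psi_c$ and state $y_c$.

**Sharing the prices.** Simulate slot $t$ by $m$ steps. Choose $m$ so large that $\max_i\beta_i(t)\|x\|_1/m\le\psi_L\|x\|_d$ for all $x$ with zero sum. In each step and for each cloud $i$, give the price $\beta_i(t)/m$ to one copy whose $y_{c,i}$ is largest before the step. Give price zero to the other copies.

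Let $z=\max_cy_c$ before a step. Evaluated at their old states, the copies' hosting costs in this step sum to $\beta(t)\cdot z/m$. By the choice of $m$, each copy reduces its hosting cost by at most what it pays to move. Hence $\beta(t)\cdot z/m$ is at most the copies' total cost in the step.

As the plans $y_c(t)$, adopt the states before the step with the least $\beta(t)\cdot z$. If $C$ is the total cost of all copies, then
$$\sum_t\beta(t)\cdot\max_cy_c(t)\le C,\qquad\sum_c\psi_c\,\mathrm{Var}(y_c)\le C.$$

Compare copy $c$ with the sequence that stays at $y_c^*(t)$ throughout slot $t$. These sequences have total hosting cost at most $H^*$, and total migration cost at most $\frac{16}3M^*$ by (1). So $C\le\frac{16}3\rho\,\mathrm{OPT}+O(1)$.

**Placing the jobs.** Let $x_c\ge0$ be the distribution of the level-$c$ VMs over the clouds. In each slot, update $x_1,\dots,x_L$ in order. Put $a=y_c-\sum_{c'<c}x_{c'}$, which has the same total as $x_c$. Take an optimal transport plan from $(x_c-a)^+$ to $(a-x_c)^+$. From each source $i$, send only the amount $(x_{c,i}-a_i^+)^+$ along this plan.

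Afterwards $0\le x_c\le a^+$. By induction, $\sum_{c'\le c}x_{c'}\le\max_{c'\le c}y_{c'}$. So the capacities hold and $H\le C$.

The update lowers $\|x_c-a\|_d$ by at least the transport cost incurred. Between updates, this distance rises by at most the movement of $a$. Hence
$$\mathrm{Var}(x_c)\le\mathrm{Var}(y_c)+\sum_{c'<c}\mathrm{Var}(x_{c'})+O(1).$$
Multiply by $\psi_c$, sum over $c$, and use (1) to get $M\le\frac32C+O(1)$. Therefore
$$H+M\le\tfrac52C+O(1)\le14\rho\,\mathrm{OPT}+O(1).\qquad∎$$
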